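# Adding Constraints to Online Learners in All Norms at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to impose convex constraints on an online learner is to project its outputs and feed it surrogate gradients. Known reductions control these surrogates in one norm at a time, so they can destroy per-coordinate and full-matrix regret bounds. We ask whether a single reduction can preserve all such bounds. First, we give a reduction that updates the learner once per round, adds only $\epsilon$ to its regret, and inflates the matrix $\sum_t g_tg_t^\top$ by at most a factor $1+\alpha$ plus a logarithmic, dimension-free multiple of the identity. The matrix bound holds on every interval, and both constraints and comparators may change over time. Second, we show that the logarithmic dependence on $1/\epsilon$ is necessary, which rules out the usual round-by-round analysis. Finally, we treat non-Euclidean norms. With one update per round, the best possible inflation is exactly the norm's hyperplane projection constant. With $O(1/\alpha)$ updates per round on average, it drops to $1+\alpha$ for any finite family of norms simultaneously.

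## 1. Online Learning and the Price of Constraints

In online linear optimization, a learner chooses a point $\hat w_t$ from a convex set $V_t$ in each of $T$ rounds, and then observes a gradient $g_t$. Its regret on an interval $I$ against comparators $u_t\in V_t$ is

$$R_I(\mathbf u)=\sum_{t\in I}\langle g_t,\hat w_t-u_t\rangle .$$

Many algorithms are easier to design without constraints. One can then treat each coordinate separately, or combine several algorithms by adding their outputs (Cutkosky, 2019). A *constraint reduction* restores the constraints afterwards. It turns the output $w_t$ of a base learner $\mathcal A$ into a feasible point $\hat w_t$, and sends $\mathcal A$ a surrogate gradient $h_t$ such that

$$\langle g_t,\hat w_t-u\rangle\le\langle h_t,w_t-u\rangle\qquad\text{for all }u\in V_t. \tag{1}$$

Cutkosky & Orabona (2018) achieve (1) with $\|h_t\|_*\le2\|g_t\|_*$ for any given norm. Cutkosky (2020a, Theorem 2) removes the factor of two in the Euclidean case and allows $V_t$ to vary. This is a key step in that paper's parameter-free, dynamic and strongly-adaptive algorithm. Constraints are therefore free for any regret bound that increases with $\sum_t\|g_t\|_2^2$ and depends on the gradients in no other way.

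Many adaptive bounds use finer information. They depend on the per-coordinate sums $\sum_tg_{t,i}^2$ (Duchi et al., 2010), on the matrix $\sum_tg_tg_t^\top$ (Mhammedi & Koolen, 2020), or on its Kronecker analogues (Gupta et al., 2018). The reductions above move gradient mass between directions, so a coordinate that is zero in every $g_t$ can be of constant size in every $h_t$. Cutkosky & Mhammedi (2024, Section 3.3) meet this difficulty with just two coordinates. This suggests our question: *can one reduction make constraints free in all norms at once?*

Our main result answers it for quadratic measures of the gradients. For example, suppose $\|g_t\|_2\le 1$, and let $D$ bound the distance from $w_t$ to the points of $V_t$. We produce surrogates with $\|h_t\|_2\le2$ such that our regret exceeds that of $\mathcal A$ by at most $\epsilon$, and on every interval $I$,

$$\sum_{t\in I}h_th_t^\top\preceq(1+\alpha)\sum_{t\in I}g_tg_t^\top+O\left(\frac{\log(DT/\epsilon)}{\alpha}\right)\mathrm{Id}. \tag{2}$$

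As one consequence, we obtain a per-coordinate version of the strongly-adaptive dynamic regret bound of Cutkosky (2020a) on arbitrary convex sets. As another, the technique of adding outputs extends to constrained problems even when the learners use different geometries. To obtain (2) we must give up (1): under (1), bounded surrogates force the additive term to be $\Omega(T)$, already in the plane.

Non-Euclidean norms behave differently. With one update per round, the best inflation factor is the least $H$ such that every hyperplane is the range of a projection of norm at most $H$. It equals one only for Euclidean norms and in dimension at most two, and it equals $2-2/d$ for $\ell_1^d$. We remove this factor by allowing a few extra updates of $\mathcal A$.

Earlier work preserves particular kinds of adaptivity by particular means. Cutkosky (2019) modifies the reduction to retain optimistic bounds, and Cutkosky (2020b) applies it with a changing norm to obtain certain full-matrix bounds. The algorithms of Chen et al. (2021) and Jacobsen & Cutkosky (2022) handle constraints internally through mirror descent. Mhammedi (2022) replaces the projection with a gauge computation, and Liu et al. (2026) pass gradients on unchanged when the losses satisfy an inward-flow condition. We know of no earlier reduction that gives a bound like (2) for arbitrary base learners and convex sets.

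## 2. Setting, Notation, and Plan

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual $\|\cdot\|_*$, and assume $\|g_t\|_*\le1$. Each $V_t$ is nonempty, compact and convex, and is revealed at the start of round $t$. Our only assumption on $\mathcal A$ is that its outputs in round $t$ lie within a known distance $D$ of every point of $V_t$. Corollary 4 shows how to verify this for unconstrained parameter-free learners. Throughout, $T\ge2$, $0<\alpha\le1$ and $0<\epsilon\le D$.

A *one-call* reduction reads $w_t$, plays $\hat w_t\in V_t$, observes $g_t$, and sends one vector $h_t$ to $\mathcal A$. All reductions are deterministic. We write

$$R^{\mathcal A}_I(\mathbf u)=\sum_{t\in I}\langle h_t,w_t-u_t\rangle .$$

A reduction has *slack* $\epsilon$ if $R_{[1,\tau]}(\mathbf u)\le R^{\mathcal A}_{[1,\tau]}(\mathbf u)+\epsilon$ for every base learner, every gradient sequence, every $\tau\le T$ and all $u_t\in V_t$. Inequality (1) gives slack zero.

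A *quadratic statistic* is a map $M$ from $\mathbb R^d$ to positive semidefinite matrices whose entries are quadratic forms, and which satisfies, for some $r\ge1$,

$$M(g)\preceq\|g\|_*^2\,\mathrm{Id},\qquad \operatorname{tr}M(g)\le r\|g\|_*^2 .$$

The main examples are:

- $M(g)=gg^\top$ or $M(g)=\|g\|_2^2$, with $\|\cdot\|_*=\|\cdot\|_2$ and $r=1$.
- $M(g)=\operatorname{diag}(g_1^2,\dots,g_d^2)$, with $\|\cdot\|_*=\|\cdot\|_\infty$ and $r=d$.
- $M(G)=GG^\top\oplus G^\top G$ for $p\times q$ matrix gradients, with $\|\cdot\|_*$ the operator norm and $r=p+q$.

A block-diagonal sum of statistics for the same norm is again a statistic, and the values of $r$ add.

We write $\|g\|_Q^2=g^\top Qg$, and $Y_+$ for the symmetric matrix $Y$ with its negative eigenvalues set to zero. We use the function $\varphi(y)=e^y-1-y\ge0$. Since $2y\le e^y$, it satisfies

$$e^y\le2+2\varphi(y). \tag{3}$$

We also use the convex-concave minimax theorem and the Golden–Thompson inequality: $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$.

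### 2.1. Outline of the Method

The reduction of Cutkosky (2020a) is lossless in whichever Euclidean norm we choose. This suggests choosing a new norm in each round, one that emphasizes the directions in which the surrogates have been too large, in the spirit of approachability (Blackwell, 1956). The difficulty is that a surrogate that is small in the chosen norm may be enormous in another.

We therefore cap the correction $h_t-g_t$, and allow (1) to fail in individual rounds. In Section 3 the correction is the gradient of a capped quadratic penalty whose strength is learned online. That one number controls both the accumulated failure of (1) and the accumulated growth of the gradients. Section 4 then chooses the norms by matrix exponential weights.

## 3. Learning the Penalty

Suppose for now that in each round we are given a matrix $Q_t\succeq0$ with $\|g\|_{Q_t}\le\|g\|_*$ for all $g$. Algorithm 1 maintains a number $b_t$, the inverse of the penalty strength. Its multiplicative update is modeled on coin betting (Orabona & Pál, 2016).

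> **Algorithm 1: Learned Penalty**
>
> Set $\theta=\sqrt\alpha/24$, $\;b_{\min}=\theta\epsilon/(T+1)$, $\;b_{\max}=DT$ and $b_1=b_{\min}$.
>
> For $t=1,\dots,T$:
>
> 1. Receive $V_t$, $Q_t$ and the output $w_t$ of $\mathcal A$.
> 2. Find a saddle point $(\hat w_t,n_t)$ of
> $$\min_{u\in V_t}\ \max_{\|n\|_*\le1}\ \langle n,w_t-u\rangle-\tfrac{b_t}2\|n\|_{Q_t}^2 .$$
> 3. Play $\hat w_t$, observe $g_t$, and send $h_t=g_t+n_t$ to $\mathcal A$.
> 4. Set $x_t=h_t^\top Q_tn_t$, $\;\xi_t=\theta(1+b_t/D)x_t$ and $\tilde b_t=b_t(1+\xi_t)$.
> 5. Let $b_{t+1}$ be $\tilde b_t$ clipped to $[b_{\min},b_{\max}]$.

The saddle point exists because the objective is continuous and convex-concave on compact convex sets.

**Theorem 1.** *Algorithm 1 has $\|h_t\|_*\le2$ and slack $\epsilon$. For every interval $I$ and all $u_t\in V_t$,*

$$R_I(\mathbf u)\le R_I^{\mathcal A}(\mathbf u)+\epsilon+\frac{24D\ln(1+T)}{\sqrt\alpha}. \tag{4}$$

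*Moreover, for every $\tau\le T$,*

$$\sum_{t=1}^\tau\left[\left(1-\frac\alpha4\right)\|h_t\|_{Q_t}^2-\|g_t\|_{Q_t}^2\right]\le\Lambda:=\frac2\theta\left(1+\ln\left(1+\frac D{b_{\min}}\right)\right). \tag{5}$$

*Proof.* The bound on $\|h_t\|_*$ is the triangle inequality. Fix a round and drop its index. Put $v=w-\hat w$ and $z=v-bQn$.

Optimality of $\hat w$ gives $\langle n,\hat w-u\rangle\ge0$ for all $u\in V$. Optimality of $n$ says that $n$ maximizes $\langle\cdot,z\rangle$ over the dual unit ball, so $\langle n,z\rangle=\|z\|$. Hence $\langle h,z\rangle=\langle g,z\rangle+\|z\|\ge0$, and for all $u\in V$,

$$\langle h,w-u\rangle-\langle g,\hat w-u\rangle=\langle h,v\rangle+\langle n,\hat w-u\rangle\ge bx. \tag{6}$$

Also $\|z\|=\langle n,v\rangle-b\|n\|_Q^2\le D$, so $\|bQn\|\le2D$ and $|bx|\le4D$. Since $|x|\le\|h\|_Q\|n\|_Q\le2$, we get $|\xi|\le6\theta\le1/4$. In particular, $\tilde b>0$.

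For the regret bounds, let $G(b)=(D/\theta)\ln(1+b/D)$. This function is nonnegative, increasing and concave, so

$$G(\tilde b)-G(b)\le G'(b)\,b\xi=bx.$$

Clipping increases $G$ by at most $G(b_{\min})\le\epsilon/(T+1)$. Summing (6) over an interval $I$ that starts at $a$ therefore gives

$$R_I(\mathbf u)-R_I^{\mathcal A}(\mathbf u)\le-\sum_{t\in I}b_tx_t\le G(b_a)+\frac{T\epsilon}{T+1}.$$

For $a=1$ this is at most $\epsilon$. In general $G(b_a)\le G(b_{\max})=(D/\theta)\ln(1+T)$, which proves (4).

For (5), let $F(b)=\theta^{-1}\ln\frac b{b+D}$, which is negative and increasing. We have $\tilde b+D=(b+D)(1+\xi-\theta x)$. Using $\ln y\ge1-1/y$,

$$F(\tilde b)-F(b)=\frac1\theta\ln\frac{1+\xi}{1+\xi-\theta x}\ge\frac x{1+\xi}\ge x-8\theta|x|.$$

Since $g=h-n$, it follows that

$$\begin{aligned}\|h\|_Q^2-\|g\|_Q^2&=2x-\|n\|_Q^2\\&\le2\big(F(\tilde b)-F(b)\big)+16\theta\|h\|_Q\|n\|_Q-\|n\|_Q^2\\&\le2\big(F(\tilde b)-F(b)\big)+64\theta^2\|h\|_Q^2 .\end{aligned}$$

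Here $64\theta^2\le\alpha/4$. Clipping decreases $F$ by at most $-F(b_{\max})\le1/(\theta T)$. Summing over $t\le\tau$ bounds the left side of (5) by $-2F(b_{\min})+2/\theta=\Lambda$. ∎

## 4. Main Result

It remains to choose $Q_t$. We use matrix exponential weights (Tsuda et al., 2005) to track where the surrogates have exceeded their allowance. Discarding negative eigenvalues keeps the weights bounded below. As in the tracking algorithms of Herbster & Warmuth (2001), this makes the guarantee hold on every interval.

> **Algorithm 2: Constraints for a Quadratic Statistic $M$**
>
> Set $\eta=\alpha/32$ and $Y_1=0$.
>
> For $t=1,\dots,T$:
>
> 1. Set $\Phi_t=rT+\operatorname{tr}\varphi(Y_t)$. Define $Q_t$ by $\|g\|_{Q_t}^2=\operatorname{tr}\big(e^{Y_t}M(g)\big)/(2\Phi_t)$.
> 2. Run round $t$ of Algorithm 1.
> 3. Set $\Delta_t=\eta\big(M(h_t)-(1+\alpha)M(g_t)\big)$ and $Y_{t+1}=(Y_t+\Delta_t)_+$.

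**Theorem 2.** *Algorithm 2 is a one-call reduction with $\|h_t\|_*\le2$ and slack $\epsilon$, and it satisfies (4). On every interval $I$,*

$$\sum_{t\in I}M(h_t)\preceq(1+\alpha)\sum_{t\in I}M(g_t)+\delta\,\mathrm{Id},$$

*where*

$$\delta=\frac{32\ln(2rT)}\alpha+4\Lambda+2=O\left(\frac{\log(rDT/\epsilon)}\alpha\right).$$

*Proof.* By (3) and the definition of a statistic,

$$\operatorname{tr}\big(e^{Y_t}M(g)\big)\le\big(2r+2\operatorname{tr}\varphi(Y_t)\big)\|g\|_*^2\le2\Phi_t\|g\|_*^2 .$$

Thus $Q_t$ is a valid input to Algorithm 1, and Theorem 1 applies. Only the matrix inequality remains.

Fix $t$ and drop the index. For symmetric matrices, $(A-B)^2\preceq2A^2+2B^2$. Also $M(h)^2\preceq4M(h)$ and $(1+\alpha)^2M(g)^2\preceq4M(g)$. Hence

$$\Delta^2\preceq8\eta^2\big(M(h)+M(g)\big)=\frac{\eta\alpha}4\big(M(h)+M(g)\big).$$

We have $\Delta\preceq\mathrm{Id}$, and $e^y\le1+y+y^2$ for $y\le1$. Therefore

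$$\begin{aligned}e^\Delta-\mathrm{Id}&\preceq\eta\left[\left(1+\tfrac\alpha4\right)M(h)-\left(1+\tfrac{3\alpha}4\right)M(g)\right]\\&\preceq\eta\left(1+\tfrac{3\alpha}4\right)\left[\left(1-\tfrac\alpha4\right)M(h)-M(g)\right].\end{aligned}$$

Let $E_t$ be the $t$th summand in (5). Taking the positive part cannot increase $\operatorname{tr}\varphi$, and $-\operatorname{tr}\Delta_t\le2\eta r\le2\eta\Phi_t/T$. Golden–Thompson now gives

$$\begin{aligned}\Phi_{t+1}&\le\Phi_t+\operatorname{tr}\big(e^{Y_t}(e^{\Delta_t}-\mathrm{Id})\big)-\operatorname{tr}\Delta_t\\&\le\Phi_t\exp\left(2\eta\left(1+\tfrac{3\alpha}4\right)E_t+\frac{2\eta}T\right).\end{aligned}$$

Multiplying these inequalities and applying (5), we obtain $\Phi_{\tau+1}\le rT\exp(4\eta\Lambda+2\eta)$ for every $\tau$. By (3), the largest eigenvalue of $Y_{\tau+1}$ is at most $\ln(2\Phi_{\tau+1})\le\eta\delta$.

Finally, $Y_{t+1}\succeq Y_t+\Delta_t$ and $Y_a\succeq0$. For $I=[a,\tau]$ this gives $\sum_{t\in I}\Delta_t\preceq Y_{\tau+1}\preceq\eta\delta\,\mathrm{Id}$. Dividing by $\eta$ finishes the proof. ∎

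The choice $M(g)=gg^\top$ gives (2). Each round requires one saddle-point computation and one eigendecomposition. The latter is unnecessary for diagonal statistics.

### 4.1. Two Consequences

We first apply Theorem 2 to the algorithm of Cutkosky (2020a). In one dimension, Theorem 7 of that paper provides a learner on a segment of length $\ell$ with the following guarantee. For bounded gradients $h_t$, every interval $I$, and comparators with path length $P$ on $I$, its regret is

$$\tilde O\left(\ell+P+\sqrt{\ell(\ell+P)\sum_{t\in I}h_t^2}\right).$$

Here $\tilde O$ hides powers of $\log T$.

**Corollary 3.** *Suppose $\|g_t\|_\infty\le1$ and every $V_t$ lies in a known box with side lengths $D_1,\dots,D_d$. There is an algorithm with $\hat w_t\in V_t$ such that, for every interval $I$ and all $u_t\in V_t$,*

$$R_I(\mathbf u)\le\tilde O\left(\sum_{i=1}^d\left[D_i+P_{I,i}+\sqrt{D_i(D_i+P_{I,i})\sum_{t\in I}g_{t,i}^2}\right]\right),$$

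*where $P_{I,i}$ is the path length of the $i$th coordinate of $\mathbf u$ on $I$.*

*Proof.* Let $\mathcal A$ run the one-dimensional learner on each side of the box. Apply Theorem 2 with $\|\cdot\|=\|\cdot\|_1$, the diagonal statistic, $\alpha=1$ and $\epsilon=D=\sum_iD_i$. Then $\sum_{t\in I}h_{t,i}^2\le2\sum_{t\in I}g_{t,i}^2+O(\log(dT))$ for each $i$. Sum the one-dimensional bounds and use (4). ∎

In this corollary $\tilde O$ also hides a factor of $\sqrt{\log d}$. Each coordinate pays for its own gradients and its own movement, however the constraints couple the coordinates. For example, take a domain of Euclidean diameter $\Theta(\sqrt d)$ in the unit cube, a fixed comparator, and gradients supported on one unknown coordinate during $I$. The Euclidean bound is $\tilde O(\sqrt{d|I|})$, while ours is $\tilde O(d+\sqrt{|I|})$.

Next, we combine learners that use different statistics.

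**Corollary 4.** *Suppose $0\in V_t$ and $V_t$ lies in the ball of radius $\rho$ about the origin. Let $\mathcal A_1,\dots,\mathcal A_K$ be deterministic unconstrained learners. Assume that on all gradient sequences with $\|h_t\|_*\le2$, the learner $\mathcal A_k$ has total loss at most $\epsilon$ on every prefix, and regret at most $B_k(\mathbf u,\sum_tM_k(h_t))$. Here $M_k$ is a quadratic statistic and $B_k$ is nondecreasing in the semidefinite order. Then one algorithm with $\hat w_t\in V_t$ achieves, for all $u_t\in V_t$,*

$$R_{[1,T]}(\mathbf u)\le K\epsilon+\min_kB_k\left(\mathbf u,\ (1+\alpha)\sum_{t=1}^TM_k(g_t)+\delta\,\mathrm{Id}\right).$$

*The value of $\delta$ is that of Theorem 2 for $M=\bigoplus_kM_k$ and $D=\rho(T+1)+(K+1)\epsilon$.*

*Proof.* Following Cutkosky (2019), let $\mathcal A$ output the sum of the $K$ outputs. Its total loss is at most $K\epsilon$, and its regret exceeds that of any $\mathcal A_k$ by at most $(K-1)\epsilon$. The claim follows from Theorem 2 once we verify the distance bound $D$.

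Suppose this bound holds before round $t$. The slack guarantee with $\mathbf u=0$ gives $\sum_{s<t}\langle h_s,w_s\rangle\ge-\rho T-\epsilon$. The loss of $\mathcal A$ must remain at most $K\epsilon$ whichever unit gradient comes next. Hence $\|w_t\|\le\rho T+(K+1)\epsilon$, which completes the induction. ∎

## 5. Slack Is Necessary

The term $\log(D/\epsilon)$ in Theorem 2 cannot be removed. This is true for a fixed domain in the plane, and it remains true if $1+\alpha$ is replaced by any larger factor.

**Theorem 5.** *Consider a one-call reduction in the Euclidean plane with slack $\epsilon$ and $\|h_t\|_2\le L$, and put $N=L+1$. There are a fixed segment $V$, a base learner, and gradients with $g_{t,1}=0$ for all $t$, such that*

$$\sum_{t=1}^Th_{t,1}^2\ge\frac1{256N^2}\min\left\{T,\ \frac{\ln\big(D/(128N^2\epsilon)\big)}{\ln(4N+1)}\right\}.$$

*For a reduction satisfying (1), the lower bound is $T/(256N^2)$.*

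*Proof.* Let $c=1/(4N)$ and $V=\{(s,-cs):|s|\le D/2\}$. Set $a_t=4\epsilon(4N+1)^{t-1}$. While $a_t\le D/(32N^2)$, the base learner outputs $w_t=(0,a_t)$ and the gradient is $g_t=(0,-1)$. Afterwards both are zero. It suffices to show that $h_{t,1}\ge c/4$ in each round of the first phase.

Define the surplus

$$\sigma_t=\min_{u\in V}\big[\langle h_t,w_t-u\rangle-\langle g_t,\hat w_t-u\rangle\big].$$

Slack $\epsilon$ means that all partial sums of the $\sigma_t$ are at least $-\epsilon$. We maintain the invariant $\epsilon+\sum_{j<t}\sigma_j\le a_t/4$, which holds for $t=1$. It forces $\sigma_t\ge-a_t/4$ for every gradient that could arrive in round $t$.

Write $\hat w_t=(s,-cs)$. If $|s|>Na_t$, then the gradient $(\operatorname{sign}s,0)$ and the choice $u=0$ would give $\sigma_t\le La_t-|s|<-a_t$. Thus $|cs|\le a_t/4$. For the actual gradient,

$$\sigma_t=a_th_{t,2}-cs-\frac D2\,\big|h_{t,1}-c(h_{t,2}+1)\big| .$$

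This is at most $Na_t$, so the invariant is preserved. Since it is also at least $-a_t/4$, we obtain

$$h_{t,2}\ge-\frac12,\qquad\big|h_{t,1}-c(h_{t,2}+1)\big|\le\frac{2Na_t}D\le\frac c4 .$$

Together these give $h_{t,1}\ge c/4$. A reduction satisfying (1) has slack $\epsilon$ for every $\epsilon>0$, which proves the last statement. ∎

## 6. Non-Euclidean Norms

The square of a general norm is not a quadratic statistic, and here one call per round has a real price. For $d\ge2$, the *hyperplane projection constant* of $\|\cdot\|$ is

$$H=\sup_{\mu\ne0}\ \min\big\{\|P\|:P\text{ is a linear projection of }\mathbb R^d\text{ onto }\ker\mu\big\}.$$

Two classical facts are that $1\le H\le2-2/d$ (Bohnenblust, 1938), and that for $d\ge3$, $H=1$ only if the norm comes from an inner product (see Amir, 1986). For $\ell_1^d$ and $\ell_\infty^d$ we have $H=2-2/d$. Indeed, averaging any projection onto $\{x:\sum_ix_i=0\}$ over coordinate permutations gives $\mathrm{Id}-\mathbf 1\mathbf 1^\top/d$, which has that norm.

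**Theorem 6.** *There is a one-call reduction that satisfies (1) with $\|h_t\|_*\le H\|g_t\|_*$. Conversely, for every $0\le\lambda<H$ there are a fixed domain, with $D=1$, and a constant $c>0$ with the following property. Any one-call reduction that has slack $\epsilon$ and always satisfies*

$$\sum_{t=1}^T\|h_t\|_*^2\le\lambda^2\sum_{t=1}^T\|g_t\|_*^2+\delta$$

*must have $\epsilon+\sqrt{\delta T}\ge cT$.*

The geometric step in the proof is a quantitative form of best coapproximation (Franchetti & Furi, 1972).

*Proof.* Translate so that the base learner outputs $w=0$. For a compact convex set $V$, define

$$\begin{aligned}\kappa_\lambda(V)&=\min_{z\in V}\max_{u\in V}\big[\|z-u\|-\lambda\|u\|\big]\\&=\sup\ \min_{z\in V}\sum_ip_i\big[\langle f_i,z-u_i\rangle-\lambda\|u_i\|\big].\end{aligned} \tag{7}$$

The supremum is over finite probability vectors $p$, points $u_i\in V$ and functionals with $\|f_i\|_*\le1$. The second equality is the minimax theorem.

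We first show that $\kappa_H(V)\le0$. Fix a family $(p_i,f_i,u_i)$, and put $\mu=\sum_ip_if_i$ and $m=\min_{z\in V}\langle\mu,z\rangle$. We need

$$m\le\sum_ip_i\big[\langle f_i,u_i\rangle+H\|u_i\|\big]. \tag{8}$$

Every bracket is nonnegative, so assume $m>0$. Replace $u_i$ by $u_i'=mu_i/\langle\mu,u_i\rangle$. This multiplies the $i$th bracket by a number in $(0,1]$, so it suffices to prove (8) for the $u_i'$.

Choose a projection $P$ onto $\ker\mu$ with $\|P\|\le H$, and choose $y\in\ker P$ with $\langle\mu,y\rangle=m$. Then $u_i'-y=Pu_i'$, and

$$m-\sum_ip_i\langle f_i,u_i'\rangle=\sum_ip_i\langle f_i,y-u_i'\rangle\le H\sum_ip_i\|u_i'\| .$$

This proves (8). Undoing the translation, some $\hat w\in V$ satisfies $\|\hat w-u\|\le H\|w-u\|$ for all $u\in V$. The reduction plays this point. For any $g$,

$$\min_{u\in V}\ \max_{\|h\|_*\le H\|g\|_*}\big[\langle h,w-u\rangle-\langle g,\hat w-u\rangle\big]\ge0 .$$

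Exchanging the minimum and maximum gives the required $h$.

For the converse, choose $\mu$ such that every projection onto $\ker\mu$ has norm greater than $\lambda$. Let $E=\{u:\langle\mu,u\rangle=1\}$. No $z\in E$ satisfies $\|u-z\|\le\lambda\|u\|$ for all $u\in E$. Otherwise, by homogeneity and continuity, the projection $x\mapsto x-\langle\mu,x\rangle z$ would have norm at most $\lambda$.

By compactness, finitely many of these conditions already have no common solution in $E$. Let $V$ be the convex hull of the corresponding points $u$, rescaled to lie in the unit ball. Then $0\notin V$ and $\kappa_\lambda(V)>0$. Fix a family $(p_i,f_i,u_i)$ with positive value in (7).

Let the base learner always output zero. In each round, independently draw $i$ with probability proportional to $p_i/\|u_i\|$. Use the gradient $\|u_i\|f_i$ and the comparator $u_i$. Writing $U$ for the sum of the squared norms of the $T$ comparators, we get

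$$\mathbb E\big[R_{[1,T]}(\mathbf u)-\lambda U\big]\ge cT$$

for a constant $c>0$ independent of the reduction and of $T$. On the other hand, $\sum_t\|g_t\|_*^2\le U\le T$. The slack guarantee and Cauchy–Schwarz give

$$R_{[1,T]}(\mathbf u)\le\epsilon+\sqrt{(\lambda^2U+\delta)U}\le\epsilon+\lambda U+\sqrt{\delta T}.$$

Taking expectations finishes the proof. ∎

### 6.1. Removing the Factor with Extra Calls

We can avoid the factor $H$ by sending corrections separately from the gradients. Before playing in round $t$, the reduction may now send $\mathcal A$ several vectors, called *pushes*, and read its new output after each. It then plays and sends $g_t$ unchanged. The regret $R_I^{\mathcal A}$ counts every call made during $I$, using the comparator $u_t$ for all calls in round $t$.

The point is that splitting a correction into $k$ pieces divides its contribution to a sum of squares by $k$. Since $\mathcal A$ may move between calls, we keep a separate account for each distance scale.

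**Theorem 7.** *Let $N_1,\dots,N_K$ be any seminorms bounded by $\|\cdot\|_*$. For some $J=O(\log(DT/\epsilon))$, there is a reduction with slack $\epsilon$ that sends each $g_t$ unchanged and makes $O((T+J^2)/\alpha)$ pushes in total, each of dual norm at most one. For every interval $I$, all $u_t\in V_t$ and every $j$,*

$$R_I(\mathbf u)\le R_I^{\mathcal A}(\mathbf u)+\epsilon+JD,$$

$$\sum_{\text{pushes }n\text{ during }I}N_j(n)^2\le\alpha\left(\sum_{t\in I}N_j(g_t)^2+O\big(\log(KTJ)\big)\right).$$

*Proof.* Set $k=\lceil32/\alpha\rceil$ and $\Gamma=J+\lceil3\sqrt T\rceil$, where $J$ is the least positive integer with $2^{-J}D\Gamma T\le\epsilon$. Maintain numbers $y_j\ge0$, initially zero, and the working norm

$$|g|^2=\|g\|_*^2+\frac1K\sum_je^{y_j}N_j(g)^2 .$$

Keep $J$ lists of numbers, called tokens. To *deposit* $\gamma>0$ in a list is to add $k\lceil\gamma\rceil$ equal tokens with sum $2\gamma$; depositing zero does nothing. Each token is at most $2/k$, and their squares sum to at most $(4/k)\min(\gamma,\gamma^2)$. Initially, deposit $\Gamma$ in every list.

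Given the current output $w$ of $\mathcal A$, let $\zeta\le D$ be its distance to $V_t$ in the dual of the working norm. If $2^{-i}D<\zeta\le2^{1-i}D$ for some $i\le J$, call $i$ the class of this output. There are two cases.

1. If the output has a class whose list is nonempty, remove a token $s$. By separation there is $\nu$ with $|\nu|=1$ and $\langle\nu,w-u\rangle\ge\zeta$ on $V_t$. Push $n=s\nu$, add $N_j(n)^2/\alpha$ to each $y_j$, and read the next output.
2. Otherwise play a nearest point of $V_t$ and send $g_t$. Put $\gamma_t=|g_t|$. If the output has a class, deposit $\gamma_t$ in its list. Replace each $y_j$ by $\max(0,y_j-N_j(g_t)^2)$ and end the round.

Let $\Psi=K^{-1}\sum_j\varphi(y_j)$. For $0\le a\le1$,

$$\varphi(y+a)\le\varphi(y)+2ae^y,\qquad\varphi(\max(0,y-a))\le\varphi(y)-ae^y/2+1 .$$

Thus a token $s$ increases $\Psi$ by at most $2s^2/\alpha$, and a whole deposit $\gamma$ increases it by at most $\min(\gamma,\gamma^2)/4$. Sending $g_t$ changes $\Psi$ by at most $3/2-\gamma_t^2/2$. At all times, therefore,

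$$\Psi+\frac14\sum_{\text{completed }t}\gamma_t^2\le\frac{3T}2+\frac{J\Gamma}4. \tag{9}$$

The number of pushes is at most $k(J\Gamma+\sum_t\lceil\gamma_t\rceil)$, which is $O((T+J^2)/\alpha)$ by (9). Inequalities (3) and (9) also give $\gamma_t^2\le3+3T+J\Gamma/2\le\Gamma^2$ and $e^{y_j}\le K\Gamma^2$. At the end of $I$, the value $y_j$ is at least

$$\frac1\alpha\sum_{\text{pushes }n\text{ during }I}N_j(n)^2-\sum_{t\in I}N_j(g_t)^2 .$$

This proves the bound on the pushes.

It remains to compare regrets. A token $s$ spent in class $i$ adds at least $s2^{-i}D$ to $R^{\mathcal A}$. A play in class $i$ increases $R-R^{\mathcal A}$ by at most $2\gamma_t2^{-i}D$. Its deposit repays this amount before the next play in that class.

In any interval, only the last play of each class can therefore be unpaid. Each such play costs at most $\|w-\hat w_t\|\le D$. On a prefix, the initial deposit of that class pays for it, because $\gamma_t\le\Gamma$. Plays with no class cost at most $T\Gamma2^{-J}D\le\epsilon$ in total. This proves both regret guarantees. ∎

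The order $T/\alpha$ is optimal for reductions that send the gradients unchanged. In one dimension, take $V_t=\{0\}$, $g_t=-1$, and a base learner that always outputs $1$. The pushes must sum to at least $T-\epsilon$. If there are $m$ of them, their squares sum to at least $(T-\epsilon)^2/m$.

## 7. Conclusion

Convex constraints can be added to an arbitrary online learner while preserving all of its quadratic gradient statistics, up to a factor $1+\alpha$ and a logarithmic additive term. One update per round suffices, provided that regrets are compared cumulatively. For a non-Euclidean norm, the price of one update per round is exactly the hyperplane projection constant, and extra updates remove it.

Several questions remain. We showed that the term $\log(D/\epsilon)$ is necessary, but we do not know the best dependence on $\alpha$, or the smallest additive term when $\alpha=0$. Theorem 7 bounds the number of extra calls only in total, and a bound for each round would be more convenient. Finally, our saddle-point step can be more expensive than a Euclidean projection. Can (2) be achieved with one Euclidean projection per round?
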